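# Optimization with Non-Differentiable Constraints Without the Proxy Gap, with Applications to Equal Opportunity, Recall, and Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

The proxy-Lagrangian theorem of Cotter et al. (2018) yields a classifier that nearly satisfies a set of rate constraints, but compares its loss only with models that satisfy stricter *proxy* constraints. Often there are no such models. We replace this comparator by the optimum of the *original* problem, and determine exactly when that is possible at a dimension-free rate. The condition, which we call coherence, is that no nonnegative combination of the constraints favors opposite decisions for the two labels of one input. It holds for equal opportunity, recall, statistical parity and churn. For coherent constraints we construct a Lipschitz training loss that lies below the true Lagrangian and can be rounded at no cost. With $T$ examples and $m$ constraints, the resulting error for norm-bounded linear models is $O(\sqrt{\log(mT)/T})$, with no margin or Slater assumption. For the squared loss the algorithm runs in polynomial time. For every incoherent system, no dimension-free rate exists.

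## 1 Introduction

We study how well a classifier trained under fairness, recall or churn requirements can compete with the best model that meets them. Such requirements are *rate constraints*: linear inequalities in the fractions $p^+(D)$ and $p^-(D)$ of a set $D$ that are classified as positive and negative. For example, equal opportunity for two groups leads to the problem
$$\min_{\theta\in\Theta}\ \mathbb E\,\ell(f_\theta(x),y)\quad\text{s.t.}\quad |p^+(D_1)-p^+(D_2)|\le\kappa, \tag{1}$$
where $D_1,D_2$ are the positively labeled examples of the two groups. In general, one minimizes $g_0$ subject to $g_i\le0$ for $i\in[m]$.

### 1.1 The Proxy Comparator Can Be Empty

The $g_i$ are built from indicators and have no useful gradients. Cotter et al. (2018) therefore let the model player train on upper bounds $\tilde g_i\ge g_i$, while the multiplier player observes the $g_i$. Their main result (Theorem 2) says that if the first player has external regret $\epsilon_\theta$ and the second has swap regret $\epsilon_\lambda$, then a mixture $\bar\theta$ of the iterates satisfies
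$$\mathbb E\,g_0(\bar\theta)\le\inf_{\theta:\ \tilde g_i(\theta)\le0\ \forall i}g_0(\theta)+\frac{\epsilon_\theta+\epsilon_\lambda}{\bar\lambda_0},\qquad \max_{i\in[m]}\mathbb E\,g_i(\bar\theta)\le\frac{\epsilon_\lambda}{\bar\lambda_0}. \tag{2}$$
Here $\bar\lambda_0$ is the average multiplier on the objective. They bound it from below when the proxy constraints are strictly feasible.

The proxies in the infimum can make (2) vacuous. The constraint in (1) is the pair
$$p^+(D_1)+p^-(D_2)\le1+\kappa,\qquad p^-(D_1)+p^+(D_2)\le1+\kappa .$$
Replace the indicators by the hinges $(1+a)_+$ and $(1-a)_+$ of the score $a$. These hinges sum to at least 2, so the two left sides sum to at least 4. For every $\kappa<1$, no model is proxy-feasible. A steep ramp shrinks the gap, but its Lipschitz constant grows with its steepness, and it still overcharges models with scores near zero.

### 1.2 Why Relax from Above? Why Not from Below?

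A *lower* bound on the Lagrangian never overcharges the comparator. The difficulty is that it may promise a value that no classifier delivers. We resolve this by randomizing each example's score. Since the label is unknown at prediction time, one distribution over scores must deliver the promised value for both labels. Our main lemma shows that, for coherent constraints, this is possible with a lower bound whose Lipschitz constant is a fixed multiple of that of $\ell$. The multiple is 7 for the usual losses.

### 1.3 Main Contributions and Organization

- For coherent constraints, we prove (2) with $g_i$ in place of $\tilde g_i$. For arbitrary rate constraints, we remove the proxies of all the label-free ones (Theorem 1).
- We attain the new comparator at a dimension-free rate without strict feasibility (Theorem 2 and Lemma 2). For linear models and the squared loss, this takes polynomial time for every coherent system, including (1).
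- We prove that coherence is necessary for any dimension-free rate (Theorem 3).
- We show that the dependence on $m$ and $T$ is optimal up to the $T$ inside the logarithm (Theorem 4). Extending the polynomial-time result for recall to the logistic or hinge loss would yield an efficient learner for DNF formulas (Theorem 5).

Our classifiers are not mixtures of models in $\Theta$, and they need an input's group memberships at prediction time. Theorem 3 also shows that mixtures of models do not suffice in general.

Section 2 reviews related work and Section 3 defines coherence. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Related Work on Two-Player Games

The proxy-Lagrangian also appears in Cotter, Jiang and Sridharan (2019). Narasimhan et al. (2019) extend the approach to nonlinear functions of rates. They avoid swap regret at a rate of $\tilde O(T^{-1/4})$, and their comparator is still defined by surrogates. Chamon et al. (2021) analyze the error introduced by a sigmoid surrogate.

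Agarwal et al. (2018) compete with the true constrained optimum. They need an oracle for weighted 0-1 loss, and their bounds depend on the complexity of the thresholded class, which grows with the dimension for linear models. Rahimi et al. (2026) learn the optimal value over universal kernel spaces, with sample sizes that depend on the distribution.

### 2.2 Related Work on Improper Learning Under Constraints

Woodworth et al. (2017) ask whether one can efficiently match the convex loss of the best linear model whose *sign* is fair. For equal odds and the hinge loss they prove that this is hard, under a complexity assumption. They also show that correcting an unconstrained model afterwards, as in Hardt et al. (2016), can be far from optimal. We obtain a positive answer for equal opportunity and the squared loss.

The closest positive results are those of Hu et al. (2023), building on Gopalan et al. (2023). They handle constraints that are convex in the score through multiaccuracy or multicalibration. For non-convex constraints, such as thresholded rates, they require multiaccuracy on the level sets of every hypothesis. We take from this line of work the observation that labels interact with a loss only through $\ell(a,1)-\ell(a,-1)$. Our treatment of label-free constraints adapts that observation. It does not suffice for recall or equal opportunity, where this difference is itself discontinuous. We know of no earlier counterpart to our rounding lemma for such constraints, or to the resulting characterization.

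### 2.3 Standard Tools

Our training loss is a convexified Pasch–Hausdorff envelope (Rockafellar and Wets, 1998). Our condition on $\ell$ is a quantitative form of classification calibration (Bartlett et al., 2006). Given the rounding lemma, Theorem 1 follows the argument of Cotter et al. (2018). Multiplicative weights with bisection on the objective (Arora et al., 2012) and the lifting of a quadratic to a linear function of a matrix are standard. The reduction in Theorem 5 follows the link between one-sided learning and DNF in Kalai et al. (2012).

## 3 Which Rate Constraints Need No Proxy?

Let $(x,y)\sim P$ with $y\in\{\pm1\}$. The distribution $P$ may be a population or a training set. Models output scores $f_\theta(x)\in[-R,R]$, where $R\ge1$.

So that minima are attained, we split zero in two and use the compact score space $\mathcal A=[-R,0^-]\sqcup[0^+,R]$. The decision $I(a)$ is 0 on the first piece and 1 on the second. A model's score of zero means $0^+$. In an implementation, $0^-$ is a tiny negative number.

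The objective loss $\ell_0(a,x,y)=\ell(a,y)$ is $L$-Lipschitz in the real score and takes values in $[0,B]$, where $B\ge2$. After scaling, a rate constraint has the per-example form
$$\ell_i(a,x,y)=c_i(x,y)\,I(a)+b_i(x,y),\qquad |c_i|,|b_i|\le1 .$$
The functions $c_i,b_i$ are known. They encode group memberships, group sizes and thresholds, and the groups may overlap.

A *stochastic classifier* $\pi$ maps each $x$ to a distribution on $\mathcal A$. We write $g_i(\pi)=\mathbb E\,\ell_i(\pi(x),x,y)$ and $g_i(\theta)=g_i(f_\theta)$. Throughout, functions on $\mathcal A$ are extended to distributions by taking expectations. For functions $h=(h_0,\dots,h_m)$ on $\Theta$, define
$$\mathrm{OPT}(h)=\inf\{\mathbb E_Q h_0:\ \mathbb E_Q h_i\le0\ \ \forall i\in[m]\},$$
where $Q$ ranges over finitely supported distributions on $\Theta$. Thus $\mathrm{OPT}(g)$ is at most the loss of every truly feasible model, and hence at most the infimum in (2).

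### 3.1 Coherent Constraints

**Definition 1.** The constraints are *coherent* if, for every $x$ and every $\lambda\in\mathbb R^m_+$,
$$\Big(\sum_i\lambda_ic_i(x,+1)\Big)\Big(\sum_i\lambda_ic_i(x,-1)\Big)\ge0 .$$
Constraint $i$ is *label-free* if $c_i(x,+1)=c_i(x,-1)$ for all $x$.

Coherence is a property of the whole system. Table 1 classifies common goals. The rate constraints in four of the seven experiments of Cotter et al. (2018) are coherent.

**Table 1: Coherence of Common Goals.** Each row allows any number of groups.

| Goals | Form of $(c_i(x,+1),c_i(x,-1))$ | Coherent? |
|---|---|---|
| Coverage, statistical parity, no lost benefits, churn | $(t,t)$ | Yes |
| Recall, equal opportunity | $(t,0)$ | Yes |
| Bounds on, or parity of, false positive rates | $(0,t)$ | Yes |
| Loss-only churn against one classifier $h$ | $(t,0)$ if $h(x)=1$, else $(0,t)$ | Yes |
| Minimum recall with minimum coverage | both entries $\le0$ | Yes |
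| Accuracy, precision | opposite signs | No |
| Equal odds; minimum recall with a coverage cap | some combination has opposite signs | No |

### 3.2 Calibrated Losses

**Definition 2.** For $\sigma\in(0,1/2]$, the loss $\ell$ is *$\sigma$-calibrated* if, for each label $y$, each $p\in[0,\sigma]$ and each score $a$ that predicts $y$,
$$p\,\ell(a,y)+(1-p)\,\ell(a,-y)\ \ge\ \sigma+\min_{a'\in\mathcal A}\big[p\,\ell(a',y)+(1-p)\,\ell(a',-y)\big].$$

The squared, hinge and logistic losses are all $\tfrac16$-calibrated. By convexity, the left side is at least its value at $a=0$, which is $1$, $1$ and $\ln2$ respectively. The score $a'=-y$ has risk $4p$, $2p$ and $\ln(1+e^{-1})+p$ respectively.

## 4 Optimizing Without the Proxy Gap

We treat two settings together. In each, $C\subseteq[m]$ is the set of constraints that receive no proxy, and $N$ is a seminorm on $\mathbb R^2$.

**Setting A (Coherent Constraints):** The constraints are coherent and $\ell$ is $\sigma$-calibrated. We take $C=[m]$ and $N(z)=K\|z\|_\infty$, where $K=1+1/\sigma$.

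**Setting B (Arbitrary Rate Constraints):** $C$ is the set of label-free constraints. Each remaining constraint has a bounded, $L$-Lipschitz proxy $\tilde\ell_i\ge\ell_i$, with expectation $\tilde g_i$. We take $N(z)=|z_+-z_-|$.

Let $\hat g_i=g_i$ for $i\in C\cup\{0\}$, and $\hat g_i=\tilde g_i$ otherwise. In particular, $\hat g=g$ in Setting A.

### 4.1 The Envelope Loss and Its Rounding

Fix an input $x$ and multipliers $\lambda=(\lambda_0,\dots,\lambda_m)$ in the simplex. Define
$$\mu=\lambda_0+\sum_{i\in[m]\setminus C}\lambda_i,\qquad \mu\,v_y(a)=\lambda_0\ell(a,y)+\sum_{i\in[m]\setminus C}\lambda_i\tilde\ell_i(a,x,y),$$
taking $v_y=\ell(\cdot,y)$ if $\mu=0$. When $C=[m]$, the vector $v(a)=(v_+(a),v_-(a))$ just lists the losses of $a$ under the two labels.

With $c_y=\sum_{i\in C}\lambda_ic_i(x,y)$ and $b_y=\sum_{i\in C}\lambda_ib_i(x,y)$, the per-example Lagrangian is
$$H_y(a)=\mu\,v_y(a)+c_yI(a)+b_y .$$
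For $z\in\mathbb R^2$, its *envelope* is
$$e_y(z)=\min_\nu\ \big\{H_y(\nu)+N(v(\nu)-z)\big\}, \tag{3}$$
where $\nu$ ranges over distributions on $\mathcal A$. The minimizer in (3) depends on the label. Part (iii) of the next lemma says that knowing the label gives no advantage.

**Lemma 1 (Rounding).** *In either setting, for all $x$ and $\lambda$:*

*(i) $e_y$ is convex, and $|e_y(z)-e_y(z')|\le N(z-z')$.*

*(ii) $e_y(v(a))\le H_y(a)$ for all $a\in\mathcal A$.*

*(iii) For every $z\in\mathbb R^2$, there is a distribution $\nu$ on at most two scores with $H_y(\nu)\le e_y(z)$ for both $y=+1$ and $y=-1$.*

*Proof.* In Appendix A. ∎

We call the $\nu$ of part (iii) the *rounding* of $z$. Let $\pi_{\theta,\lambda}(x)$ be the rounding of $v(f_\theta(x))$, and give the $\theta$-player the loss
$$\mathcal E(\theta,\lambda)=\mathbb E\,e_y\big(v(f_\theta(x))\big).$$
The integrand is $KL$-Lipschitz in the score in Setting A, and $2L$-Lipschitz in Setting B. Since $H_y\ge\sum_{i=0}^m\lambda_i\ell_i$, Lemma 1 gives
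$$\langle\lambda,g(\pi_{\theta,\lambda})\rangle\ \le\ \mathcal E(\theta,\lambda)\ \le\ \langle\lambda,\hat g(\theta)\rangle . \tag{4}$$

### 4.2 Envelope-Lagrangian Equilibrium

The $\lambda$-player maximizes $\mathcal L(\pi,\lambda)=\sum_{i=1}^m\lambda_ig_i(\pi)$. The following theorem has the same equilibrium conditions and error terms as (2), with the stronger comparator.

**Theorem 1.** *In either setting, let $\theta^{(t)},\lambda^{(t)}$, $t\in[T]$, be sequences, and put $\pi^{(t)}=\pi_{\theta^{(t)},\lambda^{(t)}}$. Suppose that for every $\theta\in\Theta$ and every left-stochastic matrix $M$,*
$$\frac1T\sum_t\big[\mathcal E(\theta^{(t)},\lambda^{(t)})-\mathcal E(\theta,\lambda^{(t)})\big]\le\epsilon_\theta,\qquad
\frac1T\sum_t\big[\mathcal L(\pi^{(t)},M\lambda^{(t)})-\mathcal L(\pi^{(t)},\lambda^{(t)})\big]\le\epsilon_\lambda .$$
*Let $\bar\lambda$ be the average of the $\lambda^{(t)}$. If $\bar\lambda_0>0$, the mixture $\bar\pi$ of the $\pi^{(t)}$ with weights proportional to $\lambda_0^{(t)}$ satisfies*
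$$g_0(\bar\pi)\le\mathrm{OPT}(\hat g)+\frac{\epsilon_\theta+\epsilon_\lambda}{\bar\lambda_0},\qquad \max_{i\in[m]}g_i(\bar\pi)\le\frac{\epsilon_\lambda}{\bar\lambda_0}.$$
*If some $Q$ has $\mathbb E_Q\hat g_i\le-\gamma<0$ for all $i\in[m]$, then $\bar\lambda_0\ge(\gamma-\epsilon_\theta-\epsilon_\lambda)/(\gamma+B)$.*

*Proof.* In Appendix B.1. ∎

For coherent constraints, both the comparator and the margin $\gamma$ now refer to the original problem.

### 4.3 Envelope-Lagrangian Optimization Algorithm

Searching over a target value for the objective removes both swap regret and $\gamma$. We also let the $\theta$-player propose any map $z:\mathcal X\to\mathbb R^2$, since Lemma 1 rounds every $z$. This freedom is what makes the squared loss tractable. Set
$$J=\lceil\sqrt T\rceil,\qquad \eta=\frac1B\sqrt{\frac{2\ln(m+1)}T},\qquad \zeta=B\sqrt{\frac{2\ln\big((m+2)(J+1)/\delta\big)}T}.$$

> **Algorithm 1.** Draw i.i.d. examples $(x_t,y_t)$, $t\in[T]$. A *pass with target $\tau$* restarts both players and does the following for $t=1,\dots,T$:
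>
> 1. Set $\lambda^{(t)}_i\propto\exp\big(\eta\sum_{s<t}u^{(s)}_i\big)$ for $i=0,\dots,m$.
> 2. Obtain $z^{(t)}$ from the $\theta$-player. Let $\pi^{(t)}(x)$ be the rounding of $z^{(t)}(x)$ under $\lambda^{(t)}$.
> 3. Set $u_i^{(t)}=\ell_i(\pi^{(t)}(x_t),x_t,y_t)-\tau\,\mathbf 1[i=0]$, and reveal $(x_t,y_t)$ to the $\theta$-player.
>
> The pass *accepts* if $\max_i\frac1T\sum_tu_i^{(t)}\le\epsilon_\theta+2\zeta$.
>
> Bisect over $\tau_j=jB/J$, $0\le j\le J$, to find an accepted $\tau_j$ such that $j=0$ or $\tau_{j-1}$ is rejected. (Use $j=J$ if $\tau_J$ is rejected.) Return the uniform mixture $\bar\pi$ of that pass's classifiers.

By *linear models* we mean $f_\theta(x)=\langle\theta,\phi(x)\rangle$, with $\|\theta\|_2\le R$ and $\phi(x)$ in the unit ball of $\mathbb R^d$.

**Theorem 2.** *Suppose $\mathrm{OPT}(\hat g)<\infty$. Algorithm 1 makes $O(\log T)$ passes, and with probability at least $1-\delta$,*
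$$g_0(\bar\pi)\le\mathrm{OPT}(\hat g)+\epsilon_\theta+4\zeta,\qquad\max_{i\in[m]}g_i(\bar\pi)\le\epsilon_\theta+3\zeta,$$
*in each of the following cases.*

*(a) **Any model class, either setting.** Here $z^{(t)}=v\circ f_{\theta^{(t)}}$, where an oracle returns $\theta^{(t)}$ minimizing $\mathcal E(\cdot,\lambda^{(t)})$ to within $\epsilon_\theta$.*

*(b) **Linear models, squared loss, any coherent constraints.** The $\theta$-player runs projected SGD on a $(d+1)\times(d+1)$ matrix, and $\epsilon_\theta=14(1+R^2)/\sqrt T$.*

*(c) **Linear models, logistic loss, label-free constraints.** The $\theta$-player runs projected SGD on $\theta$, and $\epsilon_\theta=R/\sqrt T$.*

*In (b) and (c) we have $\hat g=g$ and no oracle is used. After adding $8L/T$ to $\epsilon_\theta$, training and prediction in these two cases take time polynomial in $d,m,R,T$.*

*Proof.* In Appendix B.2. ∎

For example, take the squared loss in (1), so that $B=(1+R)^2$. Part (b) matches the best truly fair linear model to within $O\big(R^2\sqrt{\ln(T/\delta)/T}\big)$, in polynomial time. On the same problem, (2) with hinge proxies is vacuous.

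### 4.4 A Dimension-Free Rate for Every Calibrated Loss

The oracle in part (a) minimizes an average of Lipschitz losses, so it can be run on a sample. Let
$$\mathfrak R_T=\mathbb E\sup_\theta\frac1T\sum_t\varepsilon_tf_\theta(x_t)$$
be the Rademacher complexity of the real-valued scores.

**Lemma 2.** *In Setting A, let $\widehat{\mathcal E}$ be the empirical version of $\mathcal E$ on $T$ i.i.d. examples. With probability at least $1-\delta$,*
$$\sup_{\theta,\lambda}|\widehat{\mathcal E}(\theta,\lambda)-\mathcal E(\theta,\lambda)|=O\Big(KL\,\mathfrak R_T+B\sqrt{\ln((m+1)/\delta)/T}\Big).$$

*Proof.* In Appendix B.3. ∎

Minimizing $\widehat{\mathcal E}$ on a separate sample therefore implements the oracle, with $\epsilon_\theta$ equal to twice this bound. With $2T$ examples, both $g_0(\bar\pi)-\mathrm{OPT}(g)$ and the constraint violations are, with probability at least $1-2\delta$, at most
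$$O\Big(KL\,\mathfrak R_T+B\sqrt{\ln(2mT/\delta)/T}\Big). \tag{5}$$
For linear models, $\mathfrak R_T\le R/\sqrt T$. The dimension does not appear, although the comparator's constraints depend on signs of arbitrarily small scores.

### 4.5 Shrinking the Stochastic Solution

When $P$ is a training set, every $g_i(\pi^{(t)})$ can be computed. The shrinking procedure of Cotter et al. (2018) then applies unchanged. One minimizes $g_0$ over mixtures of the $\pi^{(t)}$, subject to the violation bounds above. An optimal vertex of this linear program has at most $m+1$ nonzero weights and retains the guarantees.

## 5 Can These Guarantees Be Improved?

### 5.1 Is Coherence Necessary?

Yes. Write $x=(\chi,\phi)$, where $\chi$ records group memberships and $\phi$ is the feature vector of a linear model. Fix $R\ge1$, a calibrated loss, and coefficients $c_i(\chi,y)$.

Call the coefficients *learnable at a dimension-free rate* if some algorithm, given $T$ examples, outputs a stochastic classifier $\pi$ with
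$$\mathbb E\max\{g_0(\pi)-\mathrm{OPT}(g),\,g_1(\pi),\dots,g_m(\pi)\}\le\epsilon(T),\qquad\epsilon(T)\to0 .$$
This must hold for all $d$, all $P$ and all constant offsets $b_i$ for which the problem is feasible. Computation is unrestricted.

**Theorem 3.** *The coefficients are learnable at a dimension-free rate if and only if they are coherent. If they are incoherent, there is a $\beta>0$ such that, for every $T$, every algorithm has expected maximum violation at least $\beta/8$ on some strictly feasible instance with $d=2T$.*

*Moreover, an algorithm restricted to mixtures of linear models has no dimension-free rate, even for one churn constraint.*

*Proof.* In Appendix C.1. ∎

### 5.2 Is the Rate Tight?

In $m$ and $T$ it is, up to replacing $\ln(mT)$ by $\ln m$.

**Theorem 4.** *Let $m\ge2$ and $T\ge k=\lfloor\log_2m\rfloor$. There are $m$ label-free constraints on linear models for which every algorithm using $T$ examples has expected maximum violation at least $\frac1{16}\sqrt{k/T}$ on some feasible instance.*

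*Proof.* In Appendix C.2. ∎

### 5.3 Does the Loss Matter for Running Time?

Yes, unless DNF formulas are efficiently learnable. Such a learner is ruled out by a hardness assumption on refuting random $k$-SAT (Daniely and Shalev-Shwartz, 2016).

**Theorem 5.** *Consider linear models, the logistic or hinge loss, and one recall constraint. Suppose that an algorithm running in time $\mathrm{poly}(d,R,1/\epsilon,1/\delta)$ returns, with probability $1-\delta$ on every feasible instance, an efficiently evaluable $\pi$ with $g_0(\pi)\le\mathrm{OPT}(g)+\epsilon$ and $g_1(\pi)\le\epsilon$. Then DNF formulas are PAC learnable in polynomial time.*

*Proof.* In Appendix C.3. ∎

## 6 Conclusions, Advice to Practitioners, and Open Questions

The proxies can be removed from the comparator, at a dimension-free rate, exactly when the rate constraints are coherent.

### 6.1 Advice to Practitioners: Check the Signs

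Two coherent goals can be incoherent together, as a recall floor and a coverage cap are, so the test should be applied to the whole system. If it fails, Setting B still removes the proxies of the label-free constraints. Our results are theoretical, and we have not tested the method experimentally.

### 6.2 Some Open Theoretical Questions

- Which losses besides the squared loss admit polynomial-time algorithms for all coherent systems?
- What are the optimal rates when group memberships are hidden at prediction time, or when there are more than two classes?

## References

- Agarwal, Beygelzimer, Dudík, Langford, Wallach. A reductions approach to fair classification. ICML, 2018.
- Arora, Hazan, Kale. The multiplicative weights update method. *Theory of Computing*, 2012.
- Bartlett, Jordan, McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- Cesa-Bianchi, Lugosi. *Prediction, Learning, and Games*. 2006.
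- Chamon, Paternain, Calvo-Fullana, Ribeiro. Constrained learning with non-convex losses. arXiv:2103.05134, 2021.
- Cotter, Jiang, Sridharan. Two-player games for efficient non-convex constrained optimization. ALT, 2019.
- Cotter, Jiang, Wang, Narayan, Gupta, You, Sridharan. Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. arXiv:1809.04198, 2018.
- Daniely, Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. COLT, 2016.
- Gopalan, Hu, Kim, Reingold, Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
- Hardt, Price, Srebro. Equality of opportunity in supervised learning. NIPS, 2016.
- Hu, Livni-Navon, Reingold, Yang. Omnipredictors for constrained optimization. ICML, 2023.
- Kalai, Kanade, Mansour. Reliable agnostic learning. *JCSS*, 2012.
- Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
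- Narasimhan, Cotter, Gupta. Optimizing generalized rate metrics through game equilibrium. arXiv:1909.02939, 2019.
- Rahimi, Pougkakiotis, Kalogerias. Constrained learning with universally learnable concept classes. arXiv:2608.08414, 2026.
- Rockafellar, Wets. *Variational Analysis*. 1998.
- Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- Woodworth, Gunasekar, Ohannessian, Srebro. Learning non-discriminatory predictors. COLT, 2017.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Proof of the Rounding Lemma

All minima below are of continuous functions on compact metric spaces. They are therefore attained, and minimizers can be chosen measurably in $x$.

The expression in (3) is jointly convex in $(\nu,z)$. Together with the triangle inequality for $N$, this gives (i). Taking $\nu$ to be the point mass at $a$ gives (ii).

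For (iii), the offsets cancel in $H_y-e_y$, so assume $b_\pm=0$. Fix $z$, and write $e_y=e_y(z)$.

**Reduction to a known label probability:** By the minimax theorem,
$$\min_\nu\max_y\,[H_y(\nu)-e_y]=\max_{p\in[0,1]}\min_\nu\,[\bar H(\nu)-pe_+-qe_-].$$
Here $q=1-p$, and a bar denotes the $(p,q)$-average over labels, so that $\bar H=\mu\bar v+\bar cI$. It suffices to find, for each $p$, a $\nu$ with $\bar H(\nu)\le pe_++qe_-$.

Exchanging the labels and replacing $I$ by $1-I$ negates both $c_y$, changes only the offsets otherwise, and preserves all hypotheses. We may therefore assume $p\le q$.

Let $\nu_\pm$ attain $e_\pm$ in (3). Put $\Delta=v(\nu_+)-v(\nu_-)\in\mathbb R^2$ and
$$S=pH_+(\nu_+)+qH_-(\nu_-)=\mu\bar v(\nu_-)+\mu p\Delta_++pc_+I(\nu_+)+qc_-I(\nu_-). \tag{6}$$
Since $p\le q$, the triangle inequality gives $pe_++qe_-\ge S+pN(\Delta)$. It remains to find a $\nu$ with
$$\bar H(\nu)\le S+pN(\Delta). \tag{7}$$

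**A mixture that matches the indicator terms:** In both settings $c_+c_-\ge0$. Hence there is an $\alpha\in[0,1]$ with $\alpha\bar c=pc_+$ and $(1-\alpha)\bar c=qc_-$. In Setting B we take $\alpha=p$. In Setting A we take $\alpha=0$ if $\bar c=0$.

For $\nu_\alpha=\alpha\nu_++(1-\alpha)\nu_-$, the indicator terms of $\bar H(\nu_\alpha)$ equal those in (6). Therefore
$$\bar H(\nu_\alpha)=S+\mu(\alpha\bar\Delta-p\Delta_+). \tag{8}$$

In Setting B, the last term is $\mu pq(\Delta_--\Delta_+)\le pN(\Delta)$, which proves (7).

In Setting A, if $\mu\alpha\le p/\sigma$, the last term is at most $p(1/\sigma+1)\|\Delta\|_\infty=pN(\Delta)$. This again proves (7).

**The remaining case:** Suppose that we are in Setting A and $\mu\alpha>p/\sigma$. Since $\mu\alpha\le1$, we have $p<\sigma$. Also $\alpha>0$, and coherence gives
$$p|c_+|+q|c_-|=|\bar c|=\frac{p|c_+|}{\alpha}\le\frac p\alpha<\sigma\mu . \tag{9}$$

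Let $a^*$ minimize $\bar v$, and let $r=\bar v-\bar v(a^*)\ge0$. Because $p<\sigma$, calibration gives $I\le r/\sigma$ on $\mathcal A$. In particular $I(a^*)=0$, so $\bar H(a^*)=\mu\bar v(a^*)$. Using (6), (9) and $r(\nu_+)=r(\nu_-)+\bar\Delta$,
$$\begin{aligned}
S-\bar H(a^*)&\ge\mu r(\nu_-)-p|\Delta_+|-\frac{p|c_+|}\sigma\big(r(\nu_-)+\bar\Delta\big)-\frac{q|c_-|}\sigma r(\nu_-)\\
&\ge\Big(\mu-\frac{|\bar c|}\sigma\Big)r(\nu_-)-p\Big(1+\frac1\sigma\Big)\|\Delta\|_\infty\\
&\ge-pN(\Delta).
\end{aligned}$$
So the point mass at $a^*$ satisfies (7).

**Two scores suffice:** The pairs $(H_+(\nu),H_-(\nu))$ form the convex hull of a compact planar set. Move the pair found above in the direction $(-1,-1)$ until it reaches the boundary of this hull. By Carathéodory's theorem within a supporting line, the resulting point is a convex combination of at most two points of the set. ∎

## Appendix B. Proofs of Optimality and Feasibility Guarantees

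### B.1 Proof of Theorem 1

**Optimality:** For every $Q$, the first regret condition and (4) give
$$\frac1T\sum_t\langle\lambda^{(t)},g(\pi^{(t)})\rangle\le\langle\bar\lambda,\mathbb E_Q\hat g\rangle+\epsilon_\theta .$$
The matrix $M$ that sends every coordinate to coordinate 0 gives $\frac1T\sum_t\mathcal L(\pi^{(t)},\lambda^{(t)})\ge-\epsilon_\lambda$. Subtracting,
$$\frac1T\sum_t\lambda_0^{(t)}g_0(\pi^{(t)})\le\langle\bar\lambda,\mathbb E_Q\hat g\rangle+\epsilon_\theta+\epsilon_\lambda . \tag{10}$$
The left side is $\bar\lambda_0g_0(\bar\pi)$. For feasible $Q$, the inner product is at most $\bar\lambda_0\mathbb E_Qg_0$. Divide by $\bar\lambda_0$ and take the infimum over $Q$.

**Feasibility:** Let $M$ send coordinate 0 to coordinate $i$ and fix the others. The second regret condition becomes $\bar\lambda_0g_i(\bar\pi)\le\epsilon_\lambda$.

**Weight of the objective:** For a $Q$ with margin $\gamma$, (10) gives
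$$0\le\bar\lambda_0B-(1-\bar\lambda_0)\gamma+\epsilon_\theta+\epsilon_\lambda,$$
which rearranges to the claim. ∎

### B.2 Proof of Theorem 2

We use three standard facts.

1. Exponential weights with step $\eta$, on $m+1$ payoffs in $[-B,B]$, has total regret at most $\ln(m+1)/\eta+\eta TB^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For our $\eta$ this is at most $T\zeta$.
2. Projected online gradient descent on a ball of radius $W$, started at its center with step $W/(G\sqrt T)$, has regret at most $WG\sqrt T$ on convex $G$-Lipschitz losses (Zinkevich, 2003).
3. For adapted variables in $[-B,B]$, the average of their deviations from their conditional means exceeds $\zeta$ with probability at most $e^{-T\zeta^2/(2B^2)}$ (Hoeffding–Azuma). This probability is $\delta'=\delta/((m+2)(J+1))$.

Consider the passes for all $J+1$ targets, whether or not the bisection visits them. Call $\tau$ *attainable* if some $\hat g$-feasible $Q$ has $\mathbb E_Qg_0\le\tau$, and fix such a $Q$. The target $B$ is attainable, and so is every target above $\mathrm{OPT}(\hat g)$. We claim that for each attainable target, with probability at least $1-\delta'$,
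$$\frac1T\sum_t\langle\lambda^{(t)},u^{(t)}\rangle\le\epsilon_\theta+\zeta . \tag{11}$$

**Case (a):** By (4) and the oracle's guarantee,
$$\langle\lambda^{(t)},g(\pi^{(t)})\rangle\le\langle\lambda^{(t)},\mathbb E_Q\hat g\rangle+\epsilon_\theta\le\lambda_0^{(t)}\tau+\epsilon_\theta .$$
Each summand of (11) thus has conditional mean at most $\epsilon_\theta$, and fact 3 applies.

**Cases (b) and (c):** The player maintains a point $w^{(t)}$ in a ball of radius $W$. It plays $z^{(t)}=z(w^{(t)},\cdot)$, where $z$ is linear in $w$, and runs gradient descent on
$$F_t(w)=e_{y_t}(z(w,x_t)),$$
with the envelope formed at $(x_t,\lambda^{(t)})$. Each $F_t$ is convex by Lemma 1(i).

In case (b), use Setting A with $K=7$. Let
$$\xi_y=(y,-\phi(x)),\qquad z_y(w,x)=\xi_y^\top w\,\xi_y,\qquad w(\theta)=(1,\theta)(1,\theta)^\top .$$
Then $z_y(w(\theta),x)=(y-f_\theta(x))^2$. Since $\|w(\theta)\|_F\le1+R^2$ and $\|\xi_y\xi_y^\top\|_F\le2$, we may take $W=1+R^2$ and $G=14$.

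In case (c), use Setting B. Let $z(w,x)=(0,\langle w,\phi(x)\rangle)$ and $w(\theta)=\theta$, so that $W=R$ and $G=1$. The logistic loss satisfies $v_-(a)-v_+(a)=a$.

In both cases $N\big(z(w(\theta),x)-v(f_\theta(x))\big)=0$. Lemma 1(iii), fact 2, and Lemma 1(i)–(ii), in that order, give
$$\begin{aligned}
\sum_t\langle\lambda^{(t)},u^{(t)}\rangle
&\le\sum_t\big[F_t(w^{(t)})-\lambda_0^{(t)}\tau\big]\\
&\le T\epsilon_\theta+\sum_t\big[\mathbb E_QF_t(w(\theta))-\lambda_0^{(t)}\tau\big]\\
&\le T\epsilon_\theta+\sum_t\sum_{i=0}^m\lambda_i^{(t)}\big(\mathbb E_Q\ell_i(f_\theta(x_t),x_t,y_t)-\tau\mathbf 1[i=0]\big).
\end{aligned}$$
Each inner sum lies in $[-B,B]$ and has nonpositive conditional mean. Fact 3 proves (11).

**The bisection:** By (11) and fact 1, an attainable target is accepted with probability at least $1-\delta'$. Next, $\pi^{(t)}$ is chosen before $(x_t,y_t)$ is revealed. So fact 3 gives, for each target and each $i\in\{0,\dots,m\}$, with probability at least $1-\delta'$,
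$$g_i(\bar\pi)-\tau\mathbf 1[i=0]\le\frac1T\sum_tu_i^{(t)}+\zeta .$$
These are at most $(m+2)(J+1)$ events in total, so all hold with probability at least $1-\delta$.

On that event, $\tau_J$ is accepted and every rejected target is at most $\mathrm{OPT}(\hat g)$. The returned target is therefore at most $\mathrm{OPT}(\hat g)+B/J\le\mathrm{OPT}(\hat g)+\zeta$. Combining this with the acceptance test and the last display proves both bounds.

**Running time:** Restrict $\nu$ to a grid of $O(RT)$ scores. Choose the grid to contain $\pm1$ and to have, within $1/T$ of every score, a point with the same decision.

Calibration was witnessed by $\pm1$, so the proofs of Lemma 1(i) and (iii) hold on the grid. Moving $a$ to its grid point shows that (ii) holds up to $(1+K)L/T=8L/T$ in case (b), and up to $3L/T$ in case (c).

The envelope and the rounding are now linear programs with $O(RT)$ nonnegative variables and a constant number of rows. A dual solution of the first gives a subgradient of $F_t$. The rest of a step takes $O(d^2+m)$ operations. ∎

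### B.3 Proof of Lemma 2

By (3), $e_y(v(f_\theta(x)))$ is a function of $y$ and the vector
$$\big(KLf_\theta(x),\ B\lambda_0,\ c_y,\ b_y\big).$$
It is 1-Lipschitz in each of the four coordinates, and hence 2-Lipschitz in the Euclidean norm. Its values lie in $[-B,B]$.

Maurer (2016) proves that if the functions $h_t$ are $G$-Lipschitz in the Euclidean norm, then for every class of vector-valued maps $\psi$ and independent random signs,
$$\mathbb E\sup_\psi\sum_t\varepsilon_th_t(\psi(x_t,y_t))\le\sqrt2\,G\ \mathbb E\sup_\psi\sum_{t,j}\varepsilon_{tj}\psi_j(x_t,y_t).$$
The first two coordinates have Rademacher complexity at most $KL\,\mathfrak R_T$ and $B/\sqrt T$. Each of the last two ranges over the convex hull of $m+1$ functions bounded by 1, so has complexity at most $\sqrt{2\ln(m+1)/T}$. The class indexed by $(\theta,\lambda)$ therefore has complexity at most
$$2\sqrt2\Big(KL\,\mathfrak R_T+B/\sqrt T+2\sqrt{2\ln(m+1)/T}\Big).$$
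Symmetrization and McDiarmid's inequality complete the proof. ∎

## Appendix C. Proofs of Lower Bounds

### C.1 Proof of Theorem 3

For coherent coefficients, apply (5) with $\delta=1/T$. On the failure event, the error is at most $B$.

For incoherent coefficients, there are a pattern $\chi$, a probability vector $\lambda$ on $[m]$ and a label $y_1$ such that $c(y)=\sum_i\lambda_ic_i(\chi,y)$ satisfies $c(y_1)<0<c(-y_1)$. Set
$$\beta=\min_y|c(y)|,\qquad b_i=-\tfrac12c_i(\chi,y_1)-\beta/8,\qquad d=2T .$$

Draw $\xi\in\{\pm1\}^d$ uniformly. Under $P_\xi$, every example has pattern $\chi$. Its features are $\phi=s\mathbf e_j$ and its label is $y=s\xi_j$, where the sign $s$ and the index $j\in[d]$ are independent and uniform.

The model $\theta^*=y_1\xi/\sqrt d$ makes the decisions $I^*=\mathbf 1[y=y_1]$. Labels are balanced, so $g_i(\theta^*)=-\beta/8$ for all $i\in[m]$. For any classifier $\pi$,
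$$\max_{i\in[m]}g_i(\pi)\ge\sum_i\lambda_ig_i(\pi)=\mathbb E[c(y)(I-I^*)]-\frac\beta8\ge\beta\Pr[I\ne I^*]-\frac\beta8 .$$

At least half of the indices are absent from the sample. Given the sample, their signs $\xi_j$ are uniform and independent of the output. Hence $\mathbb E\Pr[I\ne I^*]\ge1/4$, and the bound $\beta/8$ holds for some $\xi$.

For the last claim, use the same features and labels, and let $\chi$ record a previous classifier's decision $h(x)=s\xi_j$. Require zero churn against $h$. This constraint is label-free, and the model $\xi/\sqrt d$ satisfies it. A mixture of linear models reads only $\phi$, so by the same argument its expected churn is at least $1/4$. ∎

### C.2 Proof of Theorem 4

We use Assouad's method. Let $\phi=\mathbf e_j$, with $j$ uniform on $[k]$. For an unknown $\xi\in\{\pm1\}^k$, let
$$p_j=\Pr[y=1\mid j]=\frac{1+\alpha\xi_j}2,\qquad\alpha=\frac14\sqrt{\frac kT}.$$
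For each $s\in\{\pm1\}^k$, impose the label-free constraint $\mathbb E\big[s_j(I-\mathbf 1[y=1])\big]\le0$. Repeat constraints if necessary to obtain $m$ of them.

If $\pi$ predicts positive with probability $\pi_j$ at $j$, its maximum violation is $\frac1k\sum_j|\pi_j-p_j|$. A product distribution over the models in $\{\pm1/\sqrt k\}^k$ makes this zero, so every instance is feasible.

Flipping $\xi_j$ changes $p_j$ by $\alpha$. The KL divergence between the two laws of the sample is
$$\frac Tk\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{4\alpha^2T}k=\frac14 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. The two expectations of $|\pi_j-p_j|$ therefore sum to at least $\alpha/2$. Averaging over $j$ and $\xi$ gives an expected violation of at least $\alpha/4$. ∎

### C.3 Proof of Theorem 5

Let a distribution $D$ on $\{\pm1\}^n$ be labeled by a DNF formula with at most $k$ terms. We construct a weak learner.

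If $|\mathbb E_Dy|>1/2$, a constant hypothesis suffices. Otherwise the class-conditional distributions $D_\pm$ can be sampled efficiently. Set
$$M=\ln(32k),\qquad\omega=\frac1{32k(1+Mn)},\qquad\epsilon=\frac\omega{2k},\qquad P=\omega D_++(1-\omega)D_- .$$
Use the features $\phi(x)=(1,x)/\sqrt{n+1}$, the radius $R=M(n+1)^{3/2}$, and the recall constraint $\ell_1=\mathbf 1[y=1](1/k-I)$.

Some term accepts at least a $1/k$ fraction of $D_+$, and it accepts none of $D_-$. Let $f^*(x)$ be $-M$ times the number of its literals that $x$ violates. This is a linear model of norm at most $R$, and it satisfies the constraint. Its loss is at most $e^{-M}$ on negative examples and at most $1+Mn$ on positive ones. Hence $\mathrm{OPT}(g)\le1/(16k)$.

Run the assumed algorithm on $P$. Its output has true positive rate at least $1/k-\epsilon/\omega=1/(2k)$, and loss at most $3/(32k)$. Each false positive costs at least $\ln2$, and $(1-\omega)\ln2\ge1/2$. So its false positive rate is at most $3/(16k)<1/(4k)$.

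With $p=\Pr_D[y=1]\in[1/4,3/4]$, the prediction $\hat y=2I-1$ therefore satisfies
$$\mathbb E_D[\hat yy]+|\mathbb E_Dy|\ \ge\ \mathrm{Cov}_D(\hat y,y)\ \ge\ \frac{4p(1-p)}{4k}\ \ge\ \frac3{16k}.$$
One of the hypotheses $\hat y$, $+1$, $-1$ has correlation at least $3/(32k)$ with $y$. Polynomially many fresh examples suffice to select one with correlation $\Omega(1/k)$. This is a polynomial-time weak learner under every distribution, and boosting (Schapire, 1990) turns it into a polynomial-time PAC learner. ∎
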